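# Heterogeneous Label Shift without the Conditional Error Gap: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In Heterogeneous Label Shift (HLS), two domains differ in both feature space and label distribution, and only a few unlabeled parallel instances connect them. The error decomposition of Xu, Tang and Hou (2025) leaves open a conditional error gap that depends on the unseen target labels. We remove this term. We construct a randomized target transformation for which the gap is replaced by the approximation error of a chosen class $\mathcal G$ of target classifiers, plus explicit sampling terms. With $n_p$ parallel instances and $k$ classes, the parallel instances contribute $\sqrt{\kappa_p(\log|\mathcal G|+k)/n_p}$, where $\kappa_p$ measures their label shift from the target. This term does not depend on the source network, the latent dimension or the hypothesis space. We assume neither conditional independence of the modalities nor an accurate source model. We also prove that the alignment rate is minimax optimal, up to universal constants, in all three sample sizes.

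## 1. Introduction

A classifier is often trained in one modality and needed in another. Labeled Spanish articles may be plentiful, while the articles to be classified are German, have other topic proportions, and are tied to the Spanish corpus by a handful of translations. Xu et al. (2025) named this problem HLS. Their main result (Theorem 4.3) states that, for feature transformations $\mathbf T_s,\mathbf T_t$ and all hypotheses $h\in\mathcal H$,

$$|R_t(h\circ\mathbf T_t)-\hat R_s(\hat w,h\circ\mathbf T_s)|\le \Delta_{\rm CE}(h)+\|\hat w-w\|_2+2L\mathfrak R_{n_s}(\mathcal H\circ\mathbf T_s)+M\sqrt{\tfrac{\log(1/\delta)}{2n_s}}.\tag{1}$$

Here $\Delta_{\rm CE}(h)$ is the largest difference between corresponding off-diagonal entries of the two class-conditional confusion matrices.

Three obstacles separate (1) from a learning guarantee. (i) The term $\Delta_{\rm CE}$ is not shown to shrink with any sample size, and the accompanying alignment bound contains the target risk itself. (ii) The analysis of $\hat w$ presupposes exact alignment. (iii) The parallel instances do not appear, so it is unknown how many are needed.

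An inequality valid for every $\mathbf T_t$ cannot omit $\Delta_{\rm CE}$, because $\mathbf T_t$ might swap two classes. We therefore learn a transformation for which the term can be omitted. Our contributions are as follows.

- We prove an error decomposition without $\Delta_{\rm CE}$, uniform over hypotheses and weights (Theorem 4.1). The complexity of $\mathcal H$ is charged only to the two large unpaired samples.
- We obtain finite-sample guarantees for class-conditional alignment and for weight estimation, without assuming alignment beforehand (Theorems 4.2 and 4.4).
- We prove matching lower bounds for every term of the alignment rate (Theorem 4.5).

## 2. Related Works

**Label shift.** Lipton et al. (2018) and Azizzadenesheli et al. (2019) estimate importance weights from a confusion matrix when class conditionals agree exactly. Li et al. (2026) give finite-sample confidence regions in that model. Tachet des Combes et al. (2020) introduced $\Delta_{\rm CE}$ to allow imperfect agreement. Luo and Ren (2024) replace it by an averaged conditional total variation, which again requires target labels. Wu et al. (2025) control conditional invariance by using several labeled source domains in a common feature space.

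**Heterogeneous domain adaptation.** Fang et al. (2023) analyze the case with some labeled target data. Latent space bridging (arXiv:2506.15971) uses a bridge domain between the modalities, and its bound retains $\mathcal H\Delta\mathcal H$ distances and a joint error of both modalities. Chong and Feng (2026) combine paired and unpaired data to match a joint law of observed variables. We must instead match laws conditional on a hidden label, under three different label distributions. We know of no earlier minimax rate for this task.

**Hypothesis selection and online learning.** Our design follows an idea of Bousquet, Kane and Moran (2019): find one solution that does as well as the truth against every candidate. Bousquet et al. (2021) made their method nearly sample-optimal. Zou (2026) and Kale et al. (2026) treat that problem by multiplicative weights. Related methods underlie multiaccuracy and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Applied to the pairs alone, they would charge the pairs for both $\mathcal G$ and $\mathcal H$. We also borrow the product update of Cesa-Bianchi et al. (2007), the auxiliary learner of Nemirovski et al. (2009), and the exchangeability argument of Haussler et al. (1994).

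## 3. Problem Setting and Concepts

### 3.1. Problem Setting

Let $\mathcal Y=\{1,\dots,k\}$. Each class has an arbitrary joint law of $(X_s,X_t)$. For a label distribution $r$, let $\mathbb P_r$ denote the resulting law of $(X_s,X_t,Y)$.

*Problem 1 (HLS).* We receive three independent i.i.d. samples:

- $\mathcal S$, with $n_s$ copies of $(X_s,Y)$ under $\mathbb P_p$;
- $\mathcal T$, with $n_t$ copies of $X_t$ under $\mathbb P_q$;
- $\mathcal O$, with $n_p$ copies of $(X_s,X_t)$ under $\mathbb P_\pi$, where $2\le n_p\le n_t$.

The label distributions $p,q,\pi$ are unknown. The aim is to transfer source classifiers to the target.

This formalizes the premise of Xu et al. that the two halves of a parallel instance share a hidden label.

### 3.2. Concepts

● *Feature Transformations.* The map $\mathbf T_s\in\mathcal F_s$ may be trained on $\mathcal S$, and $Z=\mathbf T_s(X_s)$. The latent space $\mathcal Z$ is finite, for example a set of floating-point vectors, and no constant depends on its size. A bounded Euclidean latent set with uniformly Lipschitz hypotheses reduces to this case by rounding, at arbitrarily small cost. Target transformations may be randomized, and risks average over that randomness.

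● *Importance Weights.* Assume $p_y,\pi_y>0$ whenever $q_y>0$. With $0/0=0$, put

$$w_y=q_y/p_y,\quad v_y=q_y/\pi_y,\quad W=\max_y w_y,\quad \kappa_s=\sum_y q_y^2/p_y,\quad \kappa_p=\sum_y q_y^2/\pi_y.$$

Both $\kappa_s$ and $\kappa_p$ are at least $1$. Let $\hat p$ be the label frequencies in $\mathcal S$.

● *Hypothesis Space and Risks.* Hypotheses are maps $h:\mathcal Z\to\mathbb R^k$. The loss $\ell\in[0,M]$ is $L$-Lipschitz in its first argument for the Euclidean norm. Write $\ell_h(z,y)=\ell(h(z),\phi(y))$, where $\phi$ is the one-hot encoding. Then

$$R_t(h\circ\mathbf T)=\mathbb E_q\ell_h(\mathbf T(X_t),Y),\qquad R_s(w,h\circ\mathbf T_s)=\mathbb E_p w_Y\ell_h(Z,Y)=\mathbb E_q\ell_h(Z,Y),$$

and $\hat R_s(\hat w,h\circ\mathbf T_s)$ is the average of $\hat w_Y\ell_h(Z,Y)$ over $\mathcal S$.

● *Approximation Error.* Let $\mathcal G$ be any class of maps $g:\mathcal X_t\to\mathcal Y$, such as the class one would fit if target labels were available. Define

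$$\lambda(g)=\mathbb P_q(g(X_t)\ne Y)+\inf_{u\in\mathbb R_+^k}\mathbb E_\pi|v_Y-u_{g(X_t)}|,\qquad \Lambda=\inf_{g\in\mathcal G}\lambda(g).$$

The second summand vanishes when $\pi=q$, and it never exceeds $\|v\|_\infty\mathbb P_\pi(g(X_t)\neq Y)$. In particular, $\Lambda=0$ when some $g\in\mathcal G$ gives the true labels. No learned object and no source error enters $\Lambda$.

● *Complexities.* With independent uniform signs $\sigma$, let

$$\mathfrak R_{n_s}(\mathcal H\circ\mathcal F_s)=\mathbb E\sup_{h,\mathbf T\in\mathcal F_s}\frac1{n_s}\sum_{i,j}\sigma_{ij}h_j(\mathbf T(x_s^i)).$$

A *test class* $F$ is a set of functions $\mathcal Z\times\mathcal Y\to[0,1]$. Its sequential Rademacher complexity is

$$\mathfrak S_m(F)=\sup_\xi\mathbb E\sup_{f\in F}\Big|\frac1m\sum_{j\le m}\sigma_jf(\xi_j)\Big|,$$

where the point $\xi_j$ may depend on $\sigma_1,\dots,\sigma_{j-1}$. Allowing only fixed points gives the ordinary worst-case complexity $\mathfrak R^*_m(F)$. Put

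$$\tau(F)=\min\{\mathfrak S_{n_t}(F),\ \mathfrak R^*_r(F)\},\qquad r=\lfloor\sqrt{n_t/n_p}\rfloor.$$

For finite $F$, we have $\tau(F)\le\sqrt{2\log(2|F|)/n_t}$. Throughout, $C$ and $c$ denote positive universal constants.

## 4. Theoretical Analysis of HLS

Let $\hat{\mathbf T}$ be the output of the algorithm in Section 5, and put

$$\varepsilon_p=\sqrt{\frac{\kappa_p\,(\log|\mathcal G|+k+\log(1/\delta))}{n_p}}.$$

We state the upper bounds for finite $\mathcal G$. If $\mathcal G$ has Natarajan dimension $d\ge1$ and $n_p\ge4$, they hold with $d\log(kn_p)$ in place of $\log|\mathcal G|$ (Appendix A.3). All proofs are in Appendix A.

### 4.1. Error Decomposition Theorem of HLS

**Theorem 4.1 (Error Decomposition Theorem).** *Run the algorithm with $F=\{\ell_h/M:h\in\mathcal H\}$. With probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$ and all $\hat w\in\mathbb R^k$,*

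$$\begin{aligned}|R_t(h\circ\hat{\mathbf T})-\hat R_s(\hat w,h\circ\mathbf T_s)|\le{}&4M\Lambda+CM\big(\varepsilon_p+\tau(F)\big)+M\sum_y\hat p_y|\hat w_y-w_y|\\&+2\sqrt2\,LW\,\mathfrak R_{n_s}(\mathcal H\circ\mathcal F_s)+CMW\sqrt{\frac{k+\log(1/\delta)}{n_s}}.\end{aligned}\tag{2}$$

The first two terms replace $\Delta_{\rm CE}$. The scarce sample pays $\varepsilon_p$, which involves neither $\mathcal H$, $\mathcal F_s$ nor $\mathcal Z$. For $\pi=q$ and $k\le\log|\mathcal G|$, this is the order of the usual agnostic bound for learning $\mathcal G$ from $n_p$ *labeled* target examples. The third term is at most $M\|\hat w-w\|_2$, and $\hat w$ may depend on all the data.

The last two terms carry a factor $W$ that (1) lacks. Some dependence on the weights is necessary, so (1) needs this correction too. Take exact alignment, $\hat w=w$, and a single hypothesis with zero-one loss that errs exactly on a class with $p_y=n_s^{-2}$ and $q_y=1/2$. With probability at least $1-1/n_s$, the left side of (1) equals $1/2$, while its right side tends to zero.

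### 4.2. Heterogeneous Feature Alignment

Let $B_y$ be the empirical law of $Z$ among source examples of class $y$, chosen arbitrarily if there are none. The *misalignment* of a latent variable $V$ is

$$\Gamma(V)=\sup_{f\in F}\Big|\mathbb E_qf(V,Y)-\sum_yq_y\int f(z,y)\,B_y(dz)\Big|.$$

For $V=Z$, this is pure source sampling error. The next theorem shows that the transformed target does almost as well.

**Theorem 4.2.** *For every test class $F$, conditionally on $\mathcal S$, with probability at least $1-\delta$,*

$$\Gamma(\hat{\mathbf T}(X_t))\le\Gamma(Z)+4\Lambda+C\big(\varepsilon_p+\tau(F)\big).\tag{3}$$

**Corollary 4.3.** *On the same event,*

$$\sup_{f\in F}\big|\mathbb E_qf(\hat{\mathbf T}(X_t),Y)-\mathbb E_qf(Z,Y)\big|\le2\Gamma(Z)+4\Lambda+C\big(\varepsilon_p+\tau(F)\big).\tag{4}$$

*If $\mathbf T_s$ and a finite $F$ are fixed in advance, then*

$$\mathbb E\,\Gamma(Z)\le\sqrt{\kappa_s\log(2|F|)/n_s}+\sqrt{\kappa_sk/n_s}.$$

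Two choices of $F$ connect (4) to the notions of Xu et al.

First, take the tests $\mathbf 1\{(\arg\max h(z),y)\in E\}$ for $h\in\mathcal H$ and $E\subseteq\mathcal Y^2$. The left side of (4) is then the largest $q$-averaged total variation between the class-conditional prediction laws. It dominates $(\min_yq_y)\sup_h\Delta_{\rm CE}(h)$.

Second, take all indicator functions. The left side becomes

$$\sum_yq_y\,d_{TV}\big(\mathrm{Law}(\hat{\mathbf T}(X_t)\mid Y=y),\ \mathrm{Law}(Z\mid Y=y)\big).$$

Thus, given enough unpaired data, even alignment in total variation needs a number of pairs that is independent of the latent space.

### 4.3. Importance Weight Estimation

Suppose every class occurs in $\mathcal S$. Fix $h_0:\mathcal Z\to\mathcal Y$, and add the tests $\mathbf 1\{h_0(z)\in A\}$, $A\subseteq\mathcal Y$, to the class $F$ of Theorem 4.1. Define the observable quantities

$$\hat{\mathbf C}_{jy}=B_y(h_0=j),\qquad \rho=\min\Big\{\|\hat{\mathbf C}x\|_1:\|x\|_1=1,\ \textstyle\sum_yx_y=0\Big\}.$$

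Let $\hat\mu$ be the frequencies of $h_0(\hat{\mathbf T}(X_t))$ on $n'$ held-out target points. Following the moment matching of Lipton et al. (2018), let $\hat q$ minimize $\|\hat{\mathbf C}q'-\hat\mu\|_1$ over the simplex, and set $\hat w_y=\hat q_y/\hat p_y$.

**Theorem 4.4.** *Let $\beta$ be the right side of (3), and suppose $\rho>0$. Conditionally on $\mathcal S$, with probability at least $1-2\delta$,*

$$\|\hat q-q\|_1\le\frac{4\beta+C\sqrt{(k+\log(1/\delta))/n'}}{\rho},$$

$$\sup_h|R_t(h\circ\hat{\mathbf T})-\hat R_s(\hat w,h\circ\mathbf T_s)|\le M\beta+\frac M2\|\hat q-q\|_1.$$

Both unobservable terms of (1) are now bounded by approximation and sampling errors.

### 4.4. Minimax Optimality

Take $M=1$ and a fixed $\mathbf T_s$. The quantity that $\Delta_{\rm CE}$ is meant to control in (1) is

$$A(\mathbf T)=\sup_{h\in\mathcal H}|R_t(h\circ\mathbf T)-R_s(w,h\circ\mathbf T_s)|.$$

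Define $\mathcal V=\sup\inf\sup\mathbb E A(\mathbf T)$ as follows. The outer supremum is over what the learner knows: the spaces, $\mathbf T_s$, the loss, and classes with $\log|\mathcal H|\le D$ and $\log|\mathcal G|\le d$. The infimum is over all learners of randomized transformations. The inner supremum is over distributions with $\sum q_y^2/p_y\le\kappa_s$, $\sum q_y^2/\pi_y\le\kappa_p$ and $\Lambda\le\lambda$, for given $\kappa_s,\kappa_p\ge1$ and $\lambda\ge0$.

**Theorem 4.5.** *There is a universal $C_0$ such that, if $D\ge2$, $C_0\log D\le k\le\min\{d,D\}$, $d\ge C_0\log n_p$ and $n_p/\kappa_p\le n_s/\kappa_s$, then up to universal constants*

$$\mathcal V\asymp\min\Big\{1,\ \lambda+\sqrt{\frac{\kappa_sD}{n_s}}+\sqrt{\frac D{n_t}}+\sqrt{\frac{\kappa_pd}{n_p}}\Big\}.$$

The last term is necessary even with unlimited unpaired data, a single hypothesis and source accuracy at least $3/4$. The proof of the third term gives the order $\min\{1,\sqrt{D/(n_t+n_p)}\}$. Hence the unlabeled target sample is essential: without it, the pairs must pay for $\mathcal H$.

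## 5. Algorithmic Implementation

Every $g\in\mathcal G$ is a guess at the hidden labels and has its own discriminator. The discriminators are trained on unpaired target points. The pairs only decide how much weight each guess receives, which is why they do not pay for $F$.

For a signed measure $\mu$, write $\langle f,\mu\rangle=\int f\,d\mu$ and $\|\mu\|_F=\sup_{f\in F}|\langle f,\mu\rangle|$. Let $\mathcal K$ be the closed convex hull of $F\cup(-F)$, and put

$$\nu(z,y)=(\delta_z-B_y)\otimes\delta_y.$$

Any two values of an $f\in\mathcal K$ differ by at most $1$, so $|\langle f,\nu(z,y)\rangle|\le1$. We extend $f(\cdot,y)$ and $\nu(\cdot,y)$ linearly to distributions on $\mathcal Z$.

### 5.1. The Alignment Algorithm

Set

$$n=\lfloor n_p/2\rfloor,\quad m_0=\lfloor n_t/n\rfloor-1,\quad m=nm_0,\quad \varepsilon^2=\frac{2(\log|\mathcal G|+k+\log(4/\delta))}{n}.$$

Then $m\ge\max\{n,n_t/3\}$ and $m_0\ge r^2$.

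**Stage 1 (weights).** For each $g$, let $\hat a$ and $\hat b$ be the frequencies of $g(X_t)$ on $n$ target points and on $n$ pairs, respectively. Choose $(\eta^g,u^g)\in(0,1]\times[0,1/4]^k$ to minimize

$$\hat J(\eta,u)=\frac1\eta\Big(\varepsilon^2+\sum_y\hat b_yu_y^2+\sum_y|\eta\hat a_y-\hat b_yu_y|\Big).$$

**Stage 2 (alignment).** Start from $\omega_1(g)=1$. For $i=1,\dots,n$:

1. Put $c_i(g,x)=\omega_i(g)\,u^g_{g(x)}$.
2. Run a routine of Section 5.2 on $m_0$ fresh target points. It returns a randomized map $\mathbf T_i$ and functions $e_{i,g}(x,z)\in[-1,1]$ such that
$$\sum_gc_i(g,x)\,e_{i,g}(x,z)\le0\quad\text{for all }x,z.\tag{5}$$
3. Take a fresh pair, with target half $x_i$ and transformed source half $z_i$. Set $\omega_{i+1}(g)=\omega_i(g)\big(1+u^g_{g(x_i)}e_{i,g}(x_i,z_i)\big)$.

**Output** the uniform mixture $\hat{\mathbf T}$ of $\mathbf T_1,\dots,\mathbf T_n$.

The algorithm needs no knowledge of $p,q,\pi,\kappa_p$ or $\Lambda$.

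### 5.2. The Discriminator Routines

Use the online routine if $\tau(F)=\mathfrak S_{n_t}(F)$, and the batch routine otherwise.

• *Online Routine.* Rakhlin et al. (2015, Theorem 7) show that the minimax average regret of an online game is at most twice the sequential Rademacher complexity of its loss class. Apply this to linear payoffs on the compact set $\mathcal K$, against signed measures of variation norm at most $\alpha$. By convexity, the worst tree takes values $\pm\alpha\delta_\xi$, and predictable signs can be absorbed into the random signs. Random plays can be replaced by their means. So there is a deterministic rule choosing $f_j\in\mathcal K$ from $\mu_1,\dots,\mu_{j-1}$ such that, for every sequence of such measures,

$$\Big\|\sum_{j\le m}\mu_j\Big\|_F\le\sum_{j\le m}\langle f_j,\mu_j\rangle+2\alpha m\,\mathfrak S_m(F).\tag{6}$$

Each $g$ runs one copy of this rule, with $\alpha=2$, through all $m$ target points without restarting. At step $j$ in round $i$, given the plays $f_{g,j}$, define

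$$T^j(x)\in\arg\min_z\sum_gc_i(g,x)f_{g,j}(z,g(x)).$$

Then read the next target point $x'_j$ and give copy $g$ the input $\nu(T^j(x'_j),g(x'_j))$. Let $\mathbf T_i$ be the uniform mixture of the maps $T^j$ of round $i$. Let $e_{i,g}(x,z)$ be the average over that round of $f_{g,j}(T^j(x),g(x))-f_{g,j}(z,g(x))$. The definition of $T^j$ gives (5).

• *Batch Routine.* Attach a game to each tuple $U=(x_1,\dots,x_r)$. Player $j\le r$ chooses a distribution $\zeta_j$ on $\mathcal Z$ to minimize $\sum_gc_i(g,x_j)f_g(\zeta_j,g(x_j))$. Player $g$ chooses $f_g\in\mathcal K$ to maximize $\sum_j\langle f_g,\nu(\zeta_j,g(x_j))\rangle$. The strategy sets are compact and convex, and each payoff is continuous and affine in the player's own strategy. A Nash equilibrium therefore exists. Fix one, depending on $U$ only through the labels $g(x_j)$.

Form $r$ disjoint tuples $U_1,\dots,U_r$ from the fresh points. On input $x$, the map $\mathbf T_i$ draws $l$ and $j$ uniformly, replaces entry $j$ of $U_l$ by $x$, and samples from $\zeta_j$ for the modified tuple. Let $e_{i,g}(x,z)$ be the average over $(l,j)$ of $f_g(\zeta_j,g(x))-f_g(z,g(x))$ for those tuples. Player $j$ best responds, so (5) holds.

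## 6. Conclusion

The conditional error gap in HLS can be controlled by learning. The parallel instances pay for the target labeling class, the unpaired samples pay for the hypothesis space, and this division is minimax optimal. The results are statistical: our transformation is randomized, need not belong to a prescribed network family, and is computed by enumerating $\mathcal G$. We do not claim optimality for the weight estimation step or for the logarithm incurred by infinite $\mathcal G$.

## References

- Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
- Azizzadenesheli, Liu, Yang, Anandkumar. Regularized learning for domain adaptation under label shifts. *ICLR*, 2019.
- Blumer, Ehrenfeucht, Haussler, Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Bousquet, Kane, Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
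- Bousquet, Braverman, Efremenko, Kol, Moran. Statistically near-optimal hypothesis selection. *FOCS*, 2021.
- Cesa-Bianchi, Mansour, Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.
- Chong, Feng. Semi-supervised generative learning via latent space distribution matching. arXiv:2603.04223, 2026.
- Dwork, Kim, Reingold, Rothblum, Yona. Outcome indistinguishability. *STOC*, 2021.
- Fang, Lu, Liu, Zhang. Semi-supervised heterogeneous domain adaptation: theory and algorithms. *IEEE TPAMI*, 2023.
- Haussler, Littlestone, Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.*, 1994.
- Hébert-Johnson, Kim, Reingold, Rothblum. Multicalibration. *ICML*, 2018.
- Heterogeneous-modal unsupervised domain adaptation via latent space bridging. arXiv:2506.15971, 2025.
- Kale, Shaeiri, Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
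- Li, Han, Ma. From matrix inversion to constraints. arXiv:2609.14802, 2026.
- Lipton, Wang, Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.
- Luo, Ren. When invariant representation learning meets label shift. arXiv:2406.16608, 2024.
- Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- Natarajan. On learning sets and functions. *Mach. Learn.*, 1989.
- Nemirovski, Juditsky, Lan, Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- Rakhlin, Sridharan, Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- Tachet des Combes, Zhao, Wang, Gordon. Domain adaptation with conditional distribution matching and generalized label shift. *NeurIPS*, 2020.
- Wu, Chen, Ha, Yu. Prominent roles of conditionally invariant components in domain adaptation. *JMLR*, 2025.
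- Xu, Tang, Hou. Heterogeneous label shift: theory and algorithm. *ICML*, 2025.
- Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.

## A. Omitted Proofs

We use the following fact. If $\hat a$ is the empirical law of $n$ draws from a law $a$ on $k$ points, then $\mathbb E\exp(\frac n2\mathrm{KL}(\hat a\|a))\le2^{k-1}$ (Agrawal, 2020, Theorem I.3). Hence, with probability at least $1-\delta$,

$$\tfrac14\|\hat a-a\|_1^2\le\sum_y(\sqrt{\hat a_y}-\sqrt{a_y})^2\le\mathrm{KL}(\hat a\|a)\le\frac{2(k+\log(1/\delta))}n.\tag{7}$$

### A.1. Proof of Error Decomposition Theorem 4.1

We deduce it from Theorem 4.2, which is proved next. Put

$$\bar R(h)=\sum_yq_y\int\ell_h(z,y)B_y(dz),\qquad \chi=MW\|\hat p-p\|_1.$$

Since $\hat R_s(\hat w,h\circ\mathbf T_s)=\sum_y\hat w_y\hat p_y\int\ell_h(z,y)B_y(dz)$ and $q_y=w_yp_y$,

$$|\bar R(h)-\hat R_s(\hat w,h\circ\mathbf T_s)|\le\chi+M\sum_y\hat p_y|\hat w_y-w_y|.$$

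By the definition of $\Gamma$, we have $|R_t(h\circ\hat{\mathbf T})-\bar R(h)|\le M\Gamma(\hat{\mathbf T}(X_t))$, and

$$M\Gamma(Z)\le\chi+\sup_{h\in\mathcal H,\ \mathbf T\in\mathcal F_s}|R_s(w,h\circ\mathbf T)-\hat R_s(w,h\circ\mathbf T)|.$$

The weighted loss lies in $[0,MW]$ and is $LW$-Lipschitz. Maurer's (2016) contraction inequality therefore bounds its Rademacher average by $\sqrt2LW\mathfrak R_{n_s}(\mathcal H\circ\mathcal F_s)$. Apply symmetrization and McDiarmid's inequality to each sign. With probability at least $1-\delta/3$, the last supremum is at most

$$2\sqrt2LW\mathfrak R_{n_s}(\mathcal H\circ\mathcal F_s)+MW\sqrt{\log(6/\delta)/(2n_s)}.$$

Bound $\chi$ by (7) and apply Theorem 4.2, each with confidence parameter $\delta/3$. Adding the bounds gives (2). ∎

### A.2. Heterogeneous Feature Alignment

Condition on $\mathcal S$. We may assume $\varepsilon\le1$, since $\Gamma\le1$. Fix $g$ attaining $\Lambda$, and let $\lambda_1,\lambda_2$ be the two summands of $\lambda(g)$. Write

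$$G=g(X_t),\qquad(\eta,u)=(\eta^g,u^g),\qquad \bar e=\frac1n\sum_ie_{i,g}(X_t,Z).$$

Let $a$ and $b$ be the laws of $G$ under $\mathbb P_q$ and $\mathbb P_\pi$. Let $J$ be $\hat J$ with $a,b$ in place of $\hat a,\hat b$. The expectations $\mathbb E_q,\mathbb E_\pi$ are over a fresh point, with all learned functions held fixed.

For $b_y>0$, we have $a_y/b_y=\mathbb E_\pi[v_Y\mid G=y]$. Also $b_y=0$ implies $a_y=0$. Jensen's inequality and the triangle inequality give

$$\sum_ya_y^2/b_y\le\kappa_p,\qquad\mathbb E_\pi|v_Y-a_G/b_G|\le2\lambda_2.\tag{8}$$

**Lemma A.1.** *With probability at least $1-\delta/2$, $J(\eta,u)\le35\varepsilon\sqrt{\kappa_p}$.*

*Proof.* Put $\Delta_y=|\sqrt{\hat b_y}-\sqrt{b_y}|$. By (7), with this probability, $\|\hat a-a\|_1\le2\varepsilon$ and $\sum\Delta_y^2\le\varepsilon^2$. For every $t\in[0,1/4]^k$,

$$\sum b_yt_y^2\le2\sum\hat b_yt_y^2+\frac{\varepsilon^2}8,$$

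$$\sum t_y|b_y-\hat b_y|\le\sum t_y\Delta_y\big(2\sqrt{\hat b_y}+\Delta_y\big)\le\sum\hat b_yt_y^2+\frac{5\varepsilon^2}4.$$

Thus $J\le3\hat J+2\varepsilon$ everywhere. By symmetry, $\hat J\le3J+2\varepsilon$. Since $(\eta,u)$ minimizes $\hat J$, we get $J(\eta,u)\le9\inf J+8\varepsilon$.

Take $\eta_*=\varepsilon/\sqrt{\kappa_p}$ and $t_y=\min\{1/4,\eta_*a_y/b_y\}$. By (8) and the inequality $(x-1/4)_+\le x^2$, each of the two sums in $J(\eta_*,t)$ is at most $\eta_*^2\kappa_p=\varepsilon^2$. So $\inf J\le3\varepsilon\sqrt{\kappa_p}$. ∎

**Lemma A.2 (the pairs).** *With probability at least $1-\delta/4$, $\mathbb E_q\bar e\le\frac43J(\eta,u)+2\lambda_2$.*

*Proof.* Let $\xi_i=u_{g(x_i)}e_{i,g}(x_i,z_i)\in[-1/4,1/4]$. All weights stay positive, and by (5) their sum never increases. Hence

$$\prod_i(1+\xi_i)=\omega_{n+1}(g)\le|\mathcal G|.$$

The function $e_{i,g}$ is fixed before pair $i$ is read. So $\xi_i$ has conditional mean $\bar\xi_i=\mathbb E_\pi[u_Ge_{i,g}(X_t,Z)]$ and conditional second moment at most $Q=\sum b_yu_y^2$. For $|x|\le1/4$ we have $(1+x)^{-1}\le1-x+\frac43x^2$. Therefore

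$$\prod_{i\le j}(1+\xi_i)^{-1}\exp\big(\bar\xi_i-\tfrac43Q\big)$$

is a supermartingale in $j$ starting at $1$. By Markov's inequality, with probability at least $1-\delta/4$,

$$\mathbb E_\pi[u_G\bar e]\le\tfrac43Q+\frac{\log|\mathcal G|+\log(4/\delta)}n\le\tfrac43Q+\varepsilon^2.$$

Finally, $|\bar e|\le1$ and (8) give

$$\eta\,\mathbb E_q\bar e=\mathbb E_\pi[\eta v_Y\bar e]\le\mathbb E_\pi[u_G\bar e]+\sum_y|\eta a_y-b_yu_y|+2\eta\lambda_2.$$

Divide by $\eta$. ∎

Define $\Gamma_g(V)=\|\mathbb E_q\nu(V,G)\|_F$. Note that $\Gamma(V)=\|\mathbb E_q\nu(V,Y)\|_F$.

**Lemma A.3 (the target sample).** *With probability at least $1-\delta/4$,*

$$\Gamma_g(\hat{\mathbf T}(X_t))\le\Gamma_g(Z)+\mathbb E_q\bar e+36\tau(F)+2\varepsilon.$$

*Proof for the online routine.* Let $\nu_j$ be the input of copy $g$ at step $j$, and let $f_j=f_{g,j}$. The conditional mean of $\nu_j$ given the past is $\bar\nu_j=\mathbb E_q\nu(T^j(X_t),G)$.

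For the analysis only, run another copy of the rule on the inputs $\bar\nu_j-\nu_j$, with $\alpha=4$. Call its plays $\tilde f_j$. The triangle inequality and two uses of (6) give

$$m\,\Gamma_g(\hat{\mathbf T}(X_t))=\Big\|\sum_j\bar\nu_j\Big\|_F\le\sum_j\langle f_j,\bar\nu_j\rangle+\sum_j\langle\tilde f_j-f_j,\bar\nu_j-\nu_j\rangle+12m\mathfrak S_m(F).$$

For the first sum, note that

$$\langle f_j,\bar\nu_j\rangle=\mathbb E_q[f_j(T^j(X_t),G)-f_j(Z,G)]+\langle f_j,\mathbb E_q\nu(Z,G)\rangle.$$

So that sum is at most $m(\mathbb E_q\bar e+\Gamma_g(Z))$.

The second sum is a martingale whose increments have conditional range at most $4$. By the Azuma–Hoeffding inequality, it is at most $\sqrt{8m\log(4/\delta)}\le2m\varepsilon$ with probability at least $1-\delta/4$.

Lastly, $m\mathfrak S_m(F)$ is nondecreasing in $m$ by Jensen's inequality, so $\mathfrak S_m(F)\le3\mathfrak S_{n_t}(F)$.

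*Proof for the batch routine.* Suppose $\mu_1,\dots,\mu_r$ are i.i.d. and each is a difference of two probability measures. Symmetrization, the triangle inequality and convexity give

$$\mathbb E\Big\|\frac1r\sum_l\mu_l-\mathbb E\mu_1\Big\|_F\le4\mathfrak R_r^*(F).\tag{9}$$

Condition on everything before round $i$. By construction,

$$\mathbb E_q\nu(\mathbf T_i(X_t),G)=\frac1r\sum_l\mu_l,\qquad \mathbb E_qe_{i,g}=\frac1r\sum_l\alpha_l,$$

where $(\mu_l,\alpha_l)$ is the contribution of $U_l$. These contributions are i.i.d.

Let $(x_j,z_j)_{j\le r}$ be i.i.d. copies of $(X_t,Z)$ under $\mathbb P_q$, and let $(\zeta_j),f_g$ be the equilibrium strategies for $(x_1,\dots,x_r)$. Replacing one entry of an i.i.d. tuple by a fresh point preserves its law. Hence

$$\mathbb E\mu_1=\mathbb E\frac1r\sum_j\nu(\zeta_j,g(x_j)),\qquad \mathbb E\alpha_1=\mathbb E\frac1r\sum_j\big[f_g(\zeta_j,g(x_j))-f_g(z_j,g(x_j))\big].$$

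Player $g$ best responds, so $f_g$ attains the norm of $\sum_j\nu(\zeta_j,g(x_j))$. Jensen's inequality and (9) give

$$\|\mathbb E\mu_1\|_F\le\mathbb E\alpha_1+\mathbb E\Big\langle f_g,\frac1r\sum_j\nu(z_j,g(x_j))\Big\rangle\le\mathbb E\alpha_1+\Gamma_g(Z)+4\mathfrak R^*_r(F).$$

Now apply (9) to the $\mu_l$. The variable $\Gamma_g(\mathbf T_i(X_t))-\mathbb E_qe_{i,g}$, which lies in $[-1,2]$, has conditional mean at most $\Gamma_g(Z)+8\mathfrak R^*_r(F)$. With probability at least $1-\delta/4$, its average over the $n$ rounds exceeds this by at most $3\sqrt{\log(4/\delta)/(2n)}\le2\varepsilon$, by Azuma–Hoeffding. Convexity of the norm finishes the proof. ∎

**Proof of Theorem 4.2.** Since $|\langle f,\nu(z,y)\rangle|\le1$, we have $|\Gamma(V)-\Gamma_g(V)|\le2\lambda_1$ for every $V$. By the three lemmas, with probability at least $1-\delta$,

$$\Gamma(\hat{\mathbf T}(X_t))\le\Gamma(Z)+4\lambda_1+2\lambda_2+49\varepsilon\sqrt{\kappa_p}+36\tau(F).$$

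This implies (3), because $\varepsilon\sqrt{\kappa_p}\le C\varepsilon_p$. ∎

**Proof of Corollary 4.3.** The left side of (4) is at most $\Gamma(\hat{\mathbf T}(X_t))+\Gamma(Z)$, which proves (4).

For the expectation, condition on the source labels, with class counts $N_y$. The observed classes contribute to each test a centered sub-Gaussian variable with variance proxy $\frac14\sum_{N_y>0}q_y^2/N_y$. Also,

$$\mathbb E[\mathbf 1\{N_y>0\}/N_y]\le2\,\mathbb E(N_y+1)^{-1}\le2/(n_sp_y).$$

The sub-Gaussian maximal inequality and Jensen's inequality give the first term. The unobserved classes contribute at most $\sum q_ye^{-n_sp_y}\le\sum q_y(n_sp_y)^{-1/2}\le\sqrt{\kappa_sk/n_s}$ in expectation. ∎

### A.3. Infinite Classes

Assume the usual measurability conditions. Set aside $n_0=\lfloor n_p/2\rfloor$ pairs and $n_0$ target points. Let $\mathcal G'$ contain one member of $\mathcal G$ for each labeling that $\mathcal G$ induces on these points. By Natarajan's (1989) lemma, $\mathcal G$ induces at most $(Nk^2)^d$ labelings on $N$ points. So $\log|\mathcal G'|\le Cd\log(kn_p)$.

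Fix $g$ with $\lambda(g)\le\Lambda+1/n_p$, and let $g'\in\mathcal G'$ represent it. For a set family with growth function $\Pi$, the probability that $n_0$ draws miss some member of measure above $\theta\ge 8/n_0$ is at most $2\Pi(2n_0)2^{-\theta n_0/2}$ (Blumer et al., 1989). Apply this to the sets $\{\tilde g\ne g\}$, $\tilde g\in\mathcal G$. With probability at least $1-\delta/2$, both $\mathbb P_q(g'\ne g)$ and $\mathbb P_\pi(g'\ne g)$ are at most

$$\theta=C\big(d\log(kn_p)+\log(1/\delta)\big)/n_p.$$

For $u\in\mathbb R_+^k$ and $t>0$, the inequality $(v_Y-t)_+\le v_Y^2/(4t)$ gives

$$\mathbb E_\pi|v_Y-\min\{u_{g'(X_t)},t\}|\le\mathbb E_\pi|v_Y-u_{g(X_t)}|+\frac{\kappa_p}{4t}+t\theta.$$

Optimizing over $t$ yields $\lambda(g')\le\lambda(g)+\theta+\sqrt{\kappa_p\theta}$, and we may assume $\theta\le1$.

Now run the algorithm with $\mathcal G'$ on the remaining data. At least half of each sample remains. The ratio of target points to pairs has not decreased, so the same $r$ can be used. Theorem 4.2 gives the claim. ∎

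### A.4. Proof of Theorem 4.4

Let $\mu$ be the law of $h_0(\hat{\mathbf T}(X_t))$ under $\mathbb P_q$. On the event (3), the added tests give $\|\mu-\hat{\mathbf C}q\|_1\le2\beta$. By the minimality of $\hat q$,

$$\rho\|\hat q-q\|_1\le\|\hat{\mathbf C}(\hat q-q)\|_1\le2\|\hat{\mathbf C}q-\hat\mu\|_1\le4\beta+2\|\hat\mu-\mu\|_1.$$

Apply (7) to the last term. For the second claim, $\hat R_s(\hat w,h\circ\mathbf T_s)$ is $\bar R(h)$ with $\hat q$ in place of $q$. The two therefore differ by at most $\frac M2\|\hat q-q\|_1$, and $|R_t(h\circ\hat{\mathbf T})-\bar R(h)|\le M\beta$. ∎

### A.5. Proof of Theorem 4.5

The upper bound follows from Corollary 4.3 with $\delta=1/n_p$, together with $A\le1$. For the lower bound, it suffices to obtain each of the four terms, truncated at $1$, on a separate family.

In every family $X_s=Z$, and unused labels have probability zero. We use three devices.

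- *Tests as losses.* Any test $f$ equals $\ell_h$ for $h(z)=f(z,\cdot)$, when $\ell$ is the inner product clipped to $[0,1]$.
- *Dilution.* Add a label $\circ$ with $q_\circ=0$ and its own point in each feature space, which every $g$ labels correctly. The prior $r=q/\kappa+(1-1/\kappa)\delta_\circ$ satisfies $\sum q_y^2/r_y=\kappa$. Sampling under it divides the KL divergences below by $\kappa$. A prior that is not diluted equals $q$.
- *Coordinate testing (Assouad).* Let $\theta$ be uniform on $\{\pm1\}^N$. Suppose flipping one coordinate changes the data law by KL divergence at most $1/2$. By Pinsker's inequality, every estimate of each $\theta_j$ then errs with probability at least $1/4$. For $\gamma\le1/2$, the KL divergence between the Bernoulli laws with means $(1\pm\gamma)/2$ is at most $4\gamma^2$.

**The term $\lambda$.** Let $Z=Y$ be a uniform sign, with the single test $\mathbf 1\{z\ne y\}$. Put $\lambda'=\min\{\lambda,1/2\}$. Let $X_t$ reveal $Y$, except that it is erased independently with probability $2\lambda'$. Let $\mathcal G$ consist of a Bayes classifier. Then $\Lambda=\lambda'$, the source risk is $0$, and every $\mathbf T$ has target risk at least $\lambda'$.

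**The parallel term.** Dilute the pairs by $\kappa_p$, and keep the test $\mathbf 1\{z\ne y\}$. Put

$$s=\lfloor d/\log2\rfloor,\qquad\gamma^2=\min\{1,\kappa_pd/(8n_p)\}.$$

Under $\mathbb P_q$, with probability $1/2$ the point $X_t$ is uniform on the cube $\{0,1\}^s$. Otherwise it is uniform on two extra points $x_\pm$. For nonzero $a\in\{0,1\}^s$, define $g_a(x)=(-1)^{a\cdot x}$ on the cube and $g_a(x_\pm)=\pm1$. These maps form $\mathcal G$, so $e^d/4\le|\mathcal G|\le e^d$.

Draw $a$ uniformly and let $Y=g_a(X_t)$. Off the cube, $Z=Y$. On the cube, $Z$ is $Y$ times an independent sign of mean $\gamma$. Then $\Lambda=0$, the source risk is $(1-\gamma)/4$, and the laws of $\mathcal S$ and $\mathcal T$ do not depend on $a$. Comparing with the law in which $Z$ is a fair sign on the cube gives

$$I(a;\text{data})\le\frac{n_p\gamma^2}{2\kappa_p}\le\frac d{16}.$$

On the cube, let $t(x)=\mathbb P(\mathbf T(x)=1)-\mathbb P(\mathbf T(x)=-1)$, with Fourier coefficients $\hat t(a)$. The target risk is at least $(1-\hat t(a))/4$, so $A(\mathbf T)\ge(\gamma-\hat t(a))/4$.

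By Parseval's identity, the list $\{a':\hat t(a')\ge\gamma/2\}$ has at most $4/\gamma^2\le32n_p$ members. Fano's inequality for lists bounds the probability that it contains $a$ by

$$\frac{I(a;\text{data})+\log2}{\log(|\mathcal G|/(32n_p))}\le\frac{d/16+\log2}{d-\log(128n_p)}\le\frac14,$$

provided $C_0\ge16$. Hence $\mathbb EA(\mathbf T)\ge3\gamma/32$.

**The source term.** Dilute the source by $\kappa_s$ and the pairs by $\kappa_p$. Let $q$ be a point mass, with $X_t$ constant on that class, and let $\mathcal G$ consist of the true labeling. Put $N=\lfloor D/2\rfloor$. Let $Z=(j,b)\in[N]\times\{\pm1\}$ have probability $(1+\gamma b\theta_j)/(2N)$. The tests are the indicators of all subsets of $[N]\times\{\pm1\}$.

Then $A(\mathbf T)$ is the total variation distance between the output law $P$ of $\mathbf T$ and the law of $Z$. Hence

$$A(\mathbf T)\ge\frac12\sum_j\Big|P(j,1)-P(j,-1)-\frac{\gamma\theta_j}N\Big|.$$

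Flipping $\theta_j$ costs KL divergence at most $(n_s/\kappa_s+n_p/\kappa_p)\,4\gamma^2/N$. This is at most $1/2$ for $\gamma^2=\min\{1/4,N\kappa_s/(16n_s)\}$. Estimating $\theta_j$ by the sign of $P(j,1)-P(j,-1)$ gives $\mathbb EA(\mathbf T)\ge\gamma/8$.

**The target term.** Keep $N=\lfloor D/2\rfloor$ and put $s=\lceil8\log N\rceil$. By the Gilbert–Varshamov bound, there are words $c_1,\dots,c_N\in\{0,1\}^{\mathbb Z_s}$ with pairwise Hamming distance at least $s/4$. Use the labels $\mathbb Z_s\times\{0,1\}\times\{-1,0,1\}$. There are $6s\le k$ of them when $C_0$ is large.

Let $Z=(j,b)$ be uniform on $[N]\times\{\pm1\}$. Let $X_t=(j,i,a_1,a_2)$, where $i$ is uniform on $\mathbb Z_s$ and independent of the rest. Given $Z=(j,b)$, the pair $(a_1,a_2)$ equals

- $(0,0)$ or $(b,b)$, each with probability $(1+\gamma b\theta_j)/4$;
- $(0,b)$ or $(b,0)$, each with probability $(1-\gamma b\theta_j)/4$.

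The class $\mathcal G$ consists of the $2s$ maps

$$g_{e,l}(j,i,a_1,a_2)=(i+e,\ c_j(i+e),\ a_l),\qquad e\in\mathbb Z_s,\ l\in\{1,2\}.$$

Draw $g$ uniformly from $\mathcal G$, independently of $\theta$, and set $Y=g(X_t)$. Then $\Lambda=0$. The law of $(Z,Y)$ depends on neither $g$ nor $\theta$, and the law of $(Z,X_t)$ does not depend on $g$. So $g$ is independent of $\theta$ and the data.

The tests are the indicators of all subsets of $\mathcal Z$, together with

$$f_0\big((j,b),(i,c,a)\big)=\mathbf 1\{c\ne c_j(i)\text{ or }a=-b\}.$$

There are $4^N+1\le e^D$ tests, and $f_0(Z,Y)=0$ almost surely.

Fix $\theta$ and the learned $\mathbf T$, and let $\bar A$ be the average of $A(\mathbf T)$ over $g$. Call an output $(j',b')$ *illegal* for the input $(j,i,a_1,a_2)$ if $j'\ne j$ or $-b'\in\{a_1,a_2\}$. An illegal output makes $f_0=1$ for at least a quarter of the maps $g$. So $\mathbf T$ is illegal with probability at most $4\bar A$.

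Replace each illegal output by a fixed legal one, obtaining $\mathbf T'$. The subset tests place the output law of $\mathbf T$ within total variation $\bar A$ of uniform. Hence the output law of $\mathbf T'$ is within $5\bar A$ of uniform.

Given $j$, the event $(a_1,a_2)=(0,0)$ has probability $1/4$. Off this event, legality forces $\mathbf T'(X_t)=Z$, which contributes $-\gamma\theta_j/4$ to the mean output sign. On this event, let $t_j$ be the mean output sign, averaged over $i$. It is determined by $\mathbf T'$ alone. The mean output sign given $j$ is thus $(t_j-\gamma\theta_j)/4$, and so

$$5\bar A\ge\frac1{8N}\sum_j|t_j-\gamma\theta_j|.$$

Even if $Z$ were revealed with every target point, flipping $\theta_j$ would cost KL divergence at most $4\gamma^2(n_t+n_p)/N$. Take $\gamma^2=\min\{1/4,N/(8(n_t+n_p))\}$ and estimate $\theta_j$ by the sign of $t_j$. Coordinate testing gives $\mathbb EA(\mathbf T)\ge\gamma/160$. Since $n_p\le n_t$, this is at least $c\min\{1,\sqrt{D/n_t}\}$. ∎
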